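# One-Bit Matrix Completion under Causal Sign Flips: A Cube-Root Rate in Polynomial Time and a Conditional Matching Lower Bound for Large Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a bounded $n\times n$ matrix of rank $r$ from $m\le n^2$ uniformly dithered one-bit samples, of which a fraction $\beta$ is flipped by a causal adversary. Let $\rho=rn/m$ and suppose $\rho\le\beta$. Exhaustive search attains mean absolute error of order $\beta$, up to a logarithm. We give a polynomial-time decoder whose error, for each fixed matrix and without incoherence assumptions, is at most $\beta^{-o(1)}\big(\beta+(\beta\rho)^{1/3}\big)$. We then show that this rate is optimal in polynomial time, up to an arbitrarily small power of $\beta$, when $r$ is at least a sufficiently large power of $1/\beta$. This lower bound assumes the Kesten–Stigum conjecture for labeled block models, which we support with a low-degree bound. In this regime, accuracy proportional to the corruption costs about $rn/\beta$ bits statistically and about $rn/\beta^2$ bits computationally. The lower bound rests on an unconditional construction of sign matrices whose $\ell_1$ approximations of low rank have nearly the smallest entries that the spectral norm permits.

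## I. Introduction

In one-bit matrix completion, randomly chosen entries of a low-rank matrix are compared with random thresholds, called dithers, and only the outcomes are kept. With uniform dithers, two matrices disagree on a sample with probability proportional to their mean absolute difference. The samples thus form an error-correcting code for low-rank matrices.

Eamaz, Yeganegi and Soltanalian [1] made this precise through a quasi-isometric embedding, and bounded the recovery error in terms of the Hamming distance between bit strings. Those bounds concern estimates of rank at most $r$, and they do not say how to find one. This paper asks how much corruption the code can correct in polynomial time.

### A. Related Works

Convex estimators for one-bit matrix completion go back to [2], [3], and uniform dithering is treated in [4]–[6]. The bounds in [2]–[5] control the squared Frobenius error. A fraction $\beta$ of flipped bits adds a term of order $\beta$ to such a bound, so it gives only $\sqrt\beta$ for the mean absolute error. The Hamming-distance bound of [1, Theorem 4] has the same square root.

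For Gaussian measurement vectors, efficient methods with error nearly linear in $\beta$ are known [7]–[9]. They concentrate on samples near the current decision boundary, and we borrow this idea. Robust recovery from dithered non-Gaussian measurements is studied in [10]. A cube-root exponent also appears for dense measurements of convex signal classes [11], [12]. Our class is exactly low-rank, and its cube root has a computational cause.

Hardness of matrix completion is known for worst-case sampling patterns [13]. Our pattern is uniformly random, and we start from the conjectured threshold for labeled block models [14], [15]. Low-degree evidence for such thresholds is given in [16]–[18].

The hard instances come from matrix rigidity. Alman and Williams [19] showed that Hadamard matrices can be close to matrices of much lower rank, and Dvir and Liu [20] extended this to circulant matrices. Malykhin [21] obtained such approximations of the Walsh system in $L_p$ for $p<2$. Spectral arguments in the style of Lokam [22] force the entries of any such approximation to be large. We need, and construct, matrices for which that obstruction is essentially attained.

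### B. Motivations

The embedding in [1] has additive distortion $\beta$ once $m$ is about $rn/\beta^2$. A standard counting argument shows that about $rn/\beta$ samples already suffice (Proposition 1), so the exponent $2$ may look like a defect of the analysis. Our results indicate that it is the correct exponent for efficient decoding under sign flips.

The difficulty is that a low-rank matrix can consist of rare large entries on top of a small background of much higher rank. The adversary can afford to hide the large entries. What remains determines the matrix approximately, but it has no detectable low-rank structure.

### C. Contribution

1. Theorem 1 gives a polynomial-time decoder with error $\beta^{-o(1)}(\beta+(\beta\rho)^{1/3})$ for $\rho\le\beta$ and $m\le n_1n_2$. The bound has no logarithm of the dimension.
2. Theorem 2 determines, up to an arbitrarily small exponent, the best possible tradeoff between spectral norm, rank, $\ell_1$ error and entry size in approximations of sign matrices.
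3. Theorem 3 shows that, for large rank and $\beta^2\le\rho\le\sqrt\beta$, any decoder that beats $(\beta\rho)^{1/3}$ by a power of $\beta$ solves a block-model testing problem far below the Kesten–Stigum threshold.

The reduction in Theorem 3 is unconditional. Its consequence for polynomial time depends on Hypothesis 1, which we do not prove.

### D. Notation

Matrices are $n_1\times n_2$ unless stated otherwise, and $n=\max(n_1,n_2)$. For a uniformly random position $e$, set
$$\|\mathbf H\|_p=(\mathbb E|H_e|^p)^{1/p},\qquad \langle\mathbf G,\mathbf H\rangle=\mathbb E\,G_eH_e,\qquad \nu(\mathbf H)=\frac{\|\mathbf H\|_\star}{\sqrt{n_1n_2}},$$
where $\|\cdot\|_\star$ is the nuclear norm. Thus $\|\cdot\|_1$ is the mean absolute entry, and $\nu(\mathbf H)\le\sqrt{\operatorname{rank}\mathbf H}\,\|\mathbf H\|_2$. The spectral norm is $\|\cdot\|$, and the largest absolute entry is $\|\cdot\|_{\max}$. For an $N\times N$ sign matrix, $\lambda(\boldsymbol\Sigma)=\|\boldsymbol\Sigma\|/N$.

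The letter $C$ denotes absolute constants that may change from line to line. Algorithms may be randomized and use real arithmetic.

## II. Efficient Decoding for One-Bit Matrix Completion

### A. Dithered Samples with Sign Flips

After scaling the dynamic range to one, the signal belongs to
$$\mathcal K^r=\{\mathbf X:\operatorname{rank}\mathbf X\le r,\ \|\mathbf X\|_{\max}\le1\}.$$
Positions $e_1,\dots,e_m$ are uniform, dithers $\tau_1,\dots,\tau_m$ are uniform on $[-1,1]$, and all are independent. The clean bits are $\operatorname{sgn}(X_{e_l}-\tau_l)$. The decoder knows $r$, $\beta$, the positions and the dithers, and it receives bits $b_1,\dots,b_m$. It may output any matrix. We write $\rho=rn/m$.

**Definition 1.** A *causal $\beta$-adversary* chooses $b_l\in\{\pm1\}$ from $\mathbf X$, its own randomness, and the positions and dithers up to time $l$. At most $\beta m$ of its bits differ from the clean bits.

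This model includes prequantization noise. Suppose $b_l=\operatorname{sgn}(X_{e_l}+z_l-\tau_l)$, where the pairs $(e_l,z_l)$ are i.i.d. and independent of the dithers, and $\mathbb E|z_l|\le\beta$. Each bit then flips independently with probability at most $\beta/2$, so the budget holds except with probability $e^{-\beta m/6}$.

### B. Quasi-Isometry and the Statistical Benchmark

Let $d_{\mathrm H}(\mathbf X,\mathbf Y)$ be the fraction of samples on which the clean bits of $\mathbf X$ and $\mathbf Y$ differ. The following bound is a standard application of the counting method of [23].

**Proposition 1.** *If $\rho\le1$, then with probability at least $1-e^{-rn}$, all $\mathbf X,\mathbf Y\in\mathcal K^r$ satisfy*
$$\|\mathbf X-\mathbf Y\|_1\le4d_{\mathrm H}(\mathbf X,\mathbf Y)+C\rho\log(e/\rho).$$

*Proof.* Each $X_e-\tau$ is a quadratic polynomial in at most $2rn$ factor entries. By Warren's theorem, the disagreement sets of pairs in $\mathcal K^r$ have at most $(C/\rho)^{4rn}$ traces on any $2m$ samples. The relative Vapnik–Chervonenkis inequality [24, Theorem 5.1] therefore bounds the probability of every such set by twice its empirical frequency plus $C\rho\log(e/\rho)$. That probability equals $\|\mathbf X-\mathbf Y\|_1/2$. ∎

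The member of $\mathcal K^r$ whose bits are closest to the received ones thus has error at most $8\beta+C\rho\log(e/\rho)$. No decoder can do better than $\beta$ as $\beta m\to\infty$. Indeed, for either constant matrix $\pm\beta$, the adversary can with high probability report the bits of the zero matrix.

### C. The Decoder and Its Error Guarantee

Set
$$L=\lceil\log_2(1/\beta)\rceil,\qquad \delta=\beta+(\beta\rho)^{1/3},\qquad \gamma=\sqrt{(\log L)/L}.$$
Let $\phi$ be the even convex function with $\phi(0)=0$ and $\phi''(u)=(\delta+|u|)^{\gamma-1}$. Divide the samples into consecutive batches $I_0,\dots,I_L$ of size $k=\lfloor m/(L+1)\rfloor$.

**Step 0.** With $\kappa=2L^4\sqrt{\beta/r}$, let $\mathbf Z_0$ minimize
$$\tfrac12\|\mathbf Y\|_2^2-\frac1k\sum_{l\in I_0}b_lY_{e_l}+\kappa\,\nu(\mathbf Y)\tag{1}$$
over $\|\mathbf Y\|_{\max}\le1$. Define
$$\mathcal C=\{\mathbf Y:\|\mathbf Y\|_{\max}\le1,\ \nu(\mathbf Y-\mathbf Z_0)\le17L^4\sqrt{r\beta}\}.$$

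**Steps $t=1,\dots,L$.** With $\mathbf Z=\mathbf Z_{t-1}$, let $\mathbf Z_t$ minimize
$$\mathbb E_e\,\phi(Y_e-Z_e)-\frac1k\sum_{l\in I_t}\big(b_l-\operatorname{sgn}(Z_{e_l}-\tau_l)\big)\,\phi''(\tau_l-Z_{e_l})\,Y_{e_l}\tag{2}$$
over $\mathbf Y\in\mathcal C$. The output is $\widehat{\mathbf X}=\mathbf Z_L$.

Program (1) is the estimator of [25]. The later steps combine localization [7] with iterative refinement for $\ell_p$ regression [26]. All programs are convex, and solving them to additive accuracy $\beta$ is enough, so the running time is polynomial.

**Theorem 1.** *Suppose $m\le n_1n_2$ and $\rho\le\beta\le1/4$. For every $\mathbf X\in\mathcal K^r$ and every causal $\beta$-adversary, with probability at least $1-\beta^{\beta rn}$,*
$$\|\widehat{\mathbf X}-\mathbf X\|_1\le e^{C\sqrt{L\log L}}\big(\beta+(\beta\rho)^{1/3}\big).$$

The proof is in Appendix B. The exponent has a simple origin. Step 0 confines the error to a nuclear-norm ball of radius about $\sqrt{r\beta}$. Only about $\delta m$ dithers are informative at resolution $\delta$. Regression over that ball from these samples has error about $\sqrt{r\beta n/(\delta m)}$, which equals $\delta$ when $\delta^3=\beta\rho$.

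The probabilistic input is the following lemma, proved in Appendix A. Let
$$\mathcal H_R=\{\mathbf H:\|\mathbf H\|_{\max}\le2,\ \nu(\mathbf H)\le R\}.$$

**Lemma 1.** *Let $(e_l,w_l)$, $l\le k$, be i.i.d., with $e_l$ uniform, $|w_l|\le1$ and $\mathbb E[|w_l|\mid e_l]\le\sigma$, where $k\sigma\ge n$. Let $F$ be $1$-Lipschitz with $F(0)=0$. For every integer $A\ge1$ and every $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{\mathbf H\in\mathcal H_R}\Big|\frac1k\sum_lF(w_lH_{e_l})-\mathbb EF(w_1H_{e_1})\Big|\le C\Big(A^3R\sqrt{\frac{\sigma n}k}+\frac{A\sigma}{2^A}+\sqrt{\frac{\sigma x}k}+\frac xk\Big).$$

## III. Computational Limits of One-Bit Matrix Completion

### A. The Signed Block Model

**Definition 2.** Fix an $N\times N$ sign matrix $\boldsymbol\Sigma$, a noise rate $\eta\in(0,1/2)$ and a degree $d>0$. For $i,j\le n$, draw independent uniform labels $x_i,y_j\in[N]$ and signs $u_i,v_j$. Put $\Sigma^*_{ij}=u_iv_j\Sigma_{x_iy_j}$.

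The data are $\lfloor dn\rfloor$ independent uniform positions $e_l$, each with a sign $o_l$. Under the *planted* law $\mathbb P$, the sign $o_l$ is $\Sigma^*_{e_l}$, flipped independently with probability $\eta$. Under the *null* law $\mathbb Q$, the signs are independent and uniform.

This is a sparse labeled block model with a fixed number of communities. Its Kesten–Stigum threshold is $d(1-2\eta)^2\lambda(\boldsymbol\Sigma)^2=1$, and polynomial-time inference is conjectured to fail below that threshold [14], [16]. We need only a weak form of the conjecture.

**Hypothesis 1.** *There is $c_0>0$ such that, for all fixed $(\boldsymbol\Sigma,\eta,d)$ with $d\lambda(\boldsymbol\Sigma)^2\le c_0$, no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with both error probabilities tending to zero as $n\to\infty$.*

The next proposition gives the usual low-degree evidence for this hypothesis, up to degree linear in $n$. Related bounds appear in [16], [18]. A direct proof is in Appendix C.

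**Proposition 2.** *There is an absolute constant $c_1>0$ with the following property. Suppose $d\lambda(\boldsymbol\Sigma)^2\le c_1$ and $n\ge N^3$. Let $f$ be a polynomial of degree at most $n/N^2$ in the signs $o_l$, with coefficients that are arbitrary functions of the positions. Then*
$$(\mathbb E_{\mathbb P}f)^2\le\big(2+e^{Cd^2}\big)\,\mathbb E_{\mathbb Q}f^2 .$$

The factor does not grow with $n$. Hence no such polynomial separates the two means by a diverging number of standard deviations.

### B. Extremal Non-Rigid Sign Matrices

**Theorem 2.** *For every $c\in(0,1)$ there is $C_c$ such that the following holds whenever $B\ge C_c$, $1\le K\le B$ and $1/B\le\eta\le1$. There exist $N\le B^{C_c}$, an $N\times N$ sign matrix $\boldsymbol\Sigma$ and a real matrix $\mathbf Y$ with*
$$\operatorname{rank}(\mathbf Y)\,\lambda(\boldsymbol\Sigma)^2\le\frac1K,\qquad \|\boldsymbol\Sigma-\mathbf Y\|_1\le\eta,\qquad \|\mathbf Y\|_{\max}\le B^c\,\frac K\eta.\tag{3}$$

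The last bound is optimal apart from the factor $B^c$. To see this, suppose the first two bounds hold with $K\ge16$ and $\eta\le1/2$. Then
$$\tfrac12\le\langle\boldsymbol\Sigma,\mathbf Y\rangle\le\lambda(\boldsymbol\Sigma)\,\nu(\mathbf Y)\le\|\mathbf Y\|_2/\sqrt K .$$
It follows that $K/16\le\|\mathbf Y-\boldsymbol\Sigma\|_2^2\le\eta(\|\mathbf Y\|_{\max}+1)$.

Theorem 2 is proved in Appendix D. We build a matrix on which certain commuting involutions act almost like entrywise sign changes, up to prescribed phases. This reduces the problem to finding a multilinear polynomial that vanishes on most of the real cube and is close to $1$ on a rotated cube.

### C. Error Lower Bound

**Theorem 3.** *For every $c\in(0,1)$ there are $\beta_c,C'_c>0$ with the following property. Fix*
$$0<\beta\le\beta_c,\qquad \beta^2\le\rho\le\sqrt\beta,\qquad r\ge\beta^{-C'_c}.$$
*Let $n_1=n_2=n\to\infty$ and $m=\lceil rn/\rho\rceil$. Suppose that a decoder achieves*
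$$\|\widehat{\mathbf X}-\mathbf X\|_1\le\beta^c(\beta\rho)^{1/3}\tag{4}$$
*with probability $1-o(1)$, uniformly over $\mathbf X\in\mathcal K^r$ and causal $\beta$-adversaries. Then one call to it, with polynomial additional time, distinguishes $\mathbb P$ from $\mathbb Q$ with vanishing error in a fixed signed block model with $d\lambda(\boldsymbol\Sigma)^2\le\beta^{c/2}$.*

The proof is in Appendix E.

**Corollary 1.** *Assume Hypothesis 1 and fix $c>0$. Let $\beta$ be small enough and let $r$ be at least a large enough power of $1/\beta$, both depending on $c$. For fixed $\rho\le\beta$ and $n_1=n_2\to\infty$, the smallest error that a polynomial-time decoder can guarantee with probability $1-o(1)$ against causal $\beta$-adversaries lies between*
$$\beta^{c}\big(\beta+(\beta\rho)^{1/3}\big)\qquad\text{and}\qquad\beta^{-c}\big(\beta+(\beta\rho)^{1/3}\big).$$

*Proof.* The upper bound is Theorem 1. For $\rho\ge\beta^2$, the lower bound is Theorem 3 with a smaller value of $c$. For $\rho<\beta^2$, the term $\beta$ dominates, and the lower bound of Section II-B applies. ∎

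For example, at $m=rn/\beta$ exhaustive search has error $O(\beta\log(1/\beta))$, while the optimal polynomial-time exponent is $2/3$. Theorem 3 also covers $\rho^2\le\beta\le\rho$. There the flips are statistically negligible, yet for $\beta\ge\rho^{2-\varepsilon}$ they rule out the rate $\rho$ in polynomial time, under the same assumptions.

Quantization is essential to this gap. Suppose instead that we observe real numbers $b_l\in[-1,1]$ with $\sum_l|b_l-X_{e_l}|\le\beta m$, where $\rho\le\beta$. The analysis of Step 0 is unchanged. Minimizing $\sum_{l\in I_1}|b_l-Y_{e_l}|$ over $\mathcal C$ then gives error $O(L^8\beta)$, by Lemma 1 with $w_l=1$ and $F=|\cdot|$.

Three cases are not settled here: a matching upper bound for $\beta<\rho$, the optimal rate for small rank, and the optimal rate when the signal or the flips may depend on future samples.

## Appendix A: Proof of Lemma 1

We use symmetrization, the contraction principle and Talagrand's inequality for empirical processes [27, Chapters 11–12]. The summands are bounded by $2$ and have variance at most $4\sigma$. It therefore suffices to show, for independent uniform signs $\varepsilon_l$, that
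$$\mathbb E\sup_{\mathbf H\in\mathcal H_R}\Big|\sum_l\varepsilon_lw_lH_{e_l}\Big|\le C\big(A^3R\sqrt{k\sigma n}+A2^{-A}k\sigma\big).\tag{5}$$
We follow the light and heavy pair decomposition of Kahn and Szemerédi, as in [28].

By the singular value decomposition, $H_{ij}=R\langle\mathbf p_i,\mathbf q_j\rangle$, where $\|\mathbf p_i\|^2$ and $\|\mathbf q_j\|^2$ each have average at most one. The *level* of row $i$ is the least integer $a\ge0$ with $\|\mathbf p_i\|^2\le2^a$. At most a fraction $2^{1-a}$ of the rows have level $a$ or more. Column levels are defined in the same way.

Let $\mathcal U_a\subset\{0,\pm1\}^{n_1}$ and $\mathcal V_a\subset\{0,\pm1\}^{n_2}$ consist of the vectors supported on at most a fraction $2^{1-a}$ of the coordinates. For $a\le A+1$, each set has log-cardinality at most $CAn2^{-a}$. Write $e_l=(i_l,j_l)$ and put
$$M_{ab}=\max_{u\in\mathcal U_a,\,v\in\mathcal V_b}\sum_l\varepsilon_lw_lu_{i_l}v_{j_l},\qquad W_b=\max_{v\in\mathcal V_b}\sum_l|w_lv_{j_l}|.$$
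By Grothendieck's inequality [29, Theorem 3.5.1], the rows of level $a$ and columns of level $b$ together contribute at most $2R\,2^{(a+b)/2}M_{ab}$ to the sum in (5).

By symmetry, consider $a\le b$. Bernstein's maximal inequality gives
$$\mathbb EM_{ab}\le C\Big(\sqrt{k\sigma2^{-a-b}\cdot An2^{-a}}+An2^{-a}\Big).$$
We also have $M_{ab}\le W_b$, and an exponential moment bound gives
$$\mathbb EW_b\le\log|\mathcal V_b|+(e-1)k\sigma2^{1-b}\le CAk\sigma2^{-b}.$$
Use the first estimate if $2^{b-a}\le k\sigma/n$, and the second otherwise. In both cases $2^{(a+b)/2}\,\mathbb EM_{ab}\le CA\sqrt{k\sigma n}$. Summing over $a,b\le A$ gives the first term of (5).

Columns of level above $A$ contribute at most $2W_{A+1}$, because $\|\mathbf H\|_{\max}\le2$. The same argument applies to rows. This gives the second term. ∎

## Appendix B: Proof of Theorem 1

The error never exceeds $2$, so we may assume that $\beta$ is below a small absolute constant. Then $k\ge m/(4L)\ge n$, $\delta\le1$ and $1/L\le\gamma\le1/2$. At most a fraction $4L\beta$ of each batch is flipped.

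We apply Lemma 1 a total of $2L+1$ times, always with $A=L$ and $x=L\beta rn$. Since $\beta rn\ge r^2n^2/m\ge1$, the total failure probability is at most $(2L+1)e^{-x}\le\beta^{\beta rn}$. Write $\bar b_l=\operatorname{sgn}(X_{e_l}-\tau_l)$, and note that $\mathbb E[\bar b_l\mid e_l]=X_{e_l}$.

**Step 0 gives $\mathbf X\in\mathcal C$.** Let
$$\Xi(\mathbf H)=\frac1k\sum_{l\in I_0}b_lH_{e_l}-\langle\mathbf X,\mathbf H\rangle.$$
Apply Lemma 1 with $w_l=\bar b_l$, $\sigma=1$, $R=\sqrt{r\beta}$ and $F$ the identity. Using $\rho\le\beta$, and adding $16L\beta$ for the flips, we get $|\Xi|\le CL^{7/2}\beta\le L^4\beta$ on $\mathcal H_R$. By homogeneity,
$$|\Xi(\mathbf H)|\le L^4\beta+\tfrac\kappa2\nu(\mathbf H)\qquad\text{whenever }\|\mathbf H\|_{\max}\le2.$$

Take $\mathbf H=\mathbf Z_0-\mathbf X$. Split it into its component orthogonal to the row and column spaces of $\mathbf X$ and a remainder of rank at most $2r$. This gives
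$$\nu(\mathbf X+\mathbf H)\ge\nu(\mathbf X)+\nu(\mathbf H)-2\sqrt{2r}\,\|\mathbf H\|_2.$$
Now compare (1) at $\mathbf Z_0$ and at $\mathbf X$, allowing optimization error $\beta$:
$$\tfrac12\|\mathbf H\|_2^2+\tfrac\kappa2\nu(\mathbf H)\le2L^4\beta+2\kappa\sqrt{2r}\,\|\mathbf H\|_2\le2L^4\beta+4\kappa^2r+\tfrac12\|\mathbf H\|_2^2 .$$
Hence $\nu(\mathbf H)\le(2+16L^4)\sqrt{r\beta}$, so $\mathbf X\in\mathcal C$. In particular, $\mathcal C-\mathbf X\subset\mathcal H_R$ with $R=34L^4\sqrt{r\beta}$.

**Concentration in Step $t$.** By causality, $\mathbf Z=\mathbf Z_{t-1}$ is independent of the positions and dithers in $I_t$. Condition on it, and put
$$\mathbf G=\mathbf X-\mathbf Z,\qquad \omega_l=\phi''(\tau_l-Z_{e_l}),\qquad g_l=\big(\bar b_l-\operatorname{sgn}(Z_{e_l}-\tau_l)\big)\omega_l .$$
Integrating over the dither gives
$$\mathbb E[g_l\mid e_l]=\phi'(G_{e_l}),\qquad \mathbb E[\omega_l\mid e_l]\le2^\gamma/\gamma\le2L .$$
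Moreover $\omega_l\le1/\delta$ and $|g_l|\le2\omega_l$.

Let $p=1+\gamma$ and $\Lambda=(40/\gamma)^{1/\gamma}$. For $|h|\le2$, the inequality $\phi''(u)|h|>\Lambda$ forces $|u|^{1-\gamma}<|h|/\Lambda\le1$, and hence $|u|<|h|/\Lambda$. Therefore
$$\mathbb E\big[(\omega_l|h|-\Lambda)_+\mid e_l\big]\le|h|\int_0^{|h|/\Lambda}u^{\gamma-1}\,du=\frac{|h|^p}{40}.$$

Apply Lemma 1 twice with $\sigma=4L\delta$, which satisfies $k\sigma\ge m\delta\ge n$. First take $w_l=\delta g_l/2$ and $F$ the identity. Then take $w_l=\delta\omega_l$ and $F(s)=(|s|-\delta\Lambda)_+$. Since $\beta\rho\le\delta^3$, each deviation is at most $CL^8\delta^2$. Dividing by $\delta$, we find that all $\mathbf H\in\mathcal H_R$ satisfy
$$\frac1k\sum_{l\in I_t}g_lH_{e_l}\le\mathbb E_e\,\phi'(G_e)H_e+CL^8\delta,\tag{6}$$
$$\frac1k\sum_{l\in I_t}\big(\omega_l|H_{e_l}|-\Lambda\big)_+\le\frac{\|\mathbf H\|_p^p}{40}+CL^8\delta.\tag{7}$$

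**Contraction.** Take $\mathbf H=\mathbf Z_t-\mathbf X$, and let
$$D_e=\phi(G_e+H_e)-\phi(G_e)-\phi'(G_e)H_e .$$
A flipped bit changes its term in the comparison of (2) at $\mathbf Z_t$ and $\mathbf X$ by at most
$$2\omega_l|H_{e_l}|\le2\Lambda+2(\omega_l|H_{e_l}|-\Lambda)_+.$$
That comparison, together with (6) and (7), gives
$$\mathbb E_eD_e\le\tfrac1{20}\|\mathbf H\|_p^p+C\Lambda L^8\delta.\tag{8}$$

By Taylor's formula, $D_e\ge\frac12H_e^2(\delta+|G_e|+|H_e|)^{\gamma-1}$. If $4|H_e|\ge\delta+|G_e|$, this is at least $|H_e|^p/10$. Otherwise $|H_e|^p\le(\delta+|G_e|^p)/4$ by convexity. In either case,
$$|H_e|^p\le10D_e+\tfrac14\big(\delta+|G_e|^p\big).$$
Averaging over $e$ and using (8), we obtain
$$\|\mathbf Z_t-\mathbf X\|_p^p\le\tfrac12\|\mathbf Z_{t-1}-\mathbf X\|_p^p+C\Lambda L^8\delta.$$

After $L$ steps, $\|\widehat{\mathbf X}-\mathbf X\|_p^p\le C\Lambda L^8\delta$. Since $|h|\le\delta+\delta^{-\gamma}|h|^p$ and $\delta\ge2^{-L}$, the mean absolute error is at most $C2^{\gamma L}\Lambda L^8\delta$. Both $\gamma L$ and $\log\Lambda$ are $O(\sqrt{L\log L})$, which proves the theorem. ∎

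## Appendix C: Proof of Proposition 2

We use the second-moment method for the low-degree likelihood ratio [17]. Let $\lambda=\lambda(\boldsymbol\Sigma)$, and let $O=\langle\boldsymbol\Sigma^*,\boldsymbol\Sigma^{**}\rangle$ be the overlap of two independent copies of the hidden matrix.

Given the positions, the monomials $o^I=\prod_{l\in I}o_l$ are orthonormal under $\mathbb Q$. By Cauchy–Schwarz, the best constant in the proposition is at most
$$\sum_{|I|\le n/N^2}\mathbb E\big(\mathbb E_{\mathbb P}[o^I\mid(e_l)]\big)^2\le\sum_{s\le n/N^2}\binom{\lfloor dn\rfloor}{s}\mathbb E|O|^s.\tag{9}$$

Given both sets of labels, $n^2O=\boldsymbol\varepsilon^\top\mathbf W\boldsymbol\varepsilon'$, where $\boldsymbol\varepsilon,\boldsymbol\varepsilon'$ are independent uniform sign vectors. The matrix $\mathbf W$ is obtained by sampling $n$ rows and $n$ columns of $\boldsymbol\Sigma\otimes\boldsymbol\Sigma$ with replacement. Its Frobenius norm is $n$, and $\|\mathbf W\|\le\lambda^2N^2\sqrt{M_1M_2}$, where $M_1$ and $M_2$ are the largest multiplicities of a sampled row and column.

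We have $\mathbb Ee^{M_i}\le N^2e^{(e-1)n/N^2}$. For $1\le s\le n/N^2$ and $n\ge N^3$, this implies $(\mathbb EM_i^s)^{1/s}\le Cn/N^2$. The Hanson–Wright inequality [29, Theorem 6.2.1] now gives
$$(\mathbb E|O|^s)^{1/s}\le C(\sqrt s+s\lambda^2)/n .$$
Since $\binom{\lfloor dn\rfloor}s\le(edn/s)^s$, the $s$th term of (9) is at most $(Cd/\sqrt s)^s+(Cd\lambda^2)^s$. Over $s\ge1$, the first parts sum to at most $e^{Cd^2}$, after enlarging $C$. The second parts sum to at most $1$ when $c_1$ is small. The term $s=0$ equals $1$. ∎

## Appendix D: Proof of Theorem 2

The first lemma supplies an involution that acts almost entrywise, with any prescribed phase.

**Lemma 2.** *For every $\varphi\in\mathbb R$ and $\xi>0$, there are $Q$ and three $Q\times Q$ matrices $\boldsymbol\Gamma,\mathbf S,\mathbf T$ with these properties.*

1. *The entries of $\boldsymbol\Gamma$ lie in $\{\pm1,\pm\mathrm i\}$, and $\|\boldsymbol\Gamma\|^2\le(1+\xi)Q$.*
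2. *The matrix $\mathbf S$ is real symmetric, $\mathbf S^2=\mathbf I$, and each eigenvalue has multiplicity at most $(1+\xi)Q/2$.*
3. *The entries of $\mathbf T$ lie in $\{0,\pm1\}$ and sum to zero.*
4. *Every position $e$ satisfies $|(\mathbf S\boldsymbol\Gamma)_e/\Gamma_e-e^{\mathrm i\varphi}T_e|\le\xi$.*

*Proof.* Let $Q=5^s$. Take the character of $\mathbb F_5^\times$ that sends $2$ to $\mathrm i$, compose it with the norm from $\mathbb F_Q$, and call the result $\chi$. Set $\chi(0)=0$.

For $j=1,2,3$, let $\mathbf C_j=[\chi^j(x-y)]_{x,y\in\mathbb F_Q}$. These matrices have zero row and column sums. They satisfy $\mathbf C_j\mathbf C_j^*=Q\mathbf I-\mathbf 1\mathbf 1^\top$, and $\mathbf C_2$ is real symmetric. A change of variables gives
$$\mathbf C_2\mathbf C_1=\mathcal J_s\mathbf C_3,\qquad \mathcal J_s=\sum_{a\in\mathbb F_Q}\chi^2(a)\chi(1-a).$$
Direct computation gives $\mathcal J_1=1+2\mathrm i$. The Hasse–Davenport relation [30, Chapter 11] gives $-\mathcal J_s=(-\mathcal J_1)^s$.

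The number $(1+2\mathrm i)/\sqrt5$ is not a root of unity, because its square $(-3+4\mathrm i)/5$ is not an algebraic integer. Hence $\mathcal J_s/\sqrt Q$ comes arbitrarily close to $e^{\mathrm i\varphi}$ for arbitrarily large $s$.

Put
$$\boldsymbol\Gamma=\mathbf C_1+\mathbf I,\qquad \mathbf S=Q^{-1/2}\mathbf C_2+Q^{-1}\mathbf 1\mathbf 1^\top,\qquad \mathbf T=\mathbf C_2.$$
Then $\|\boldsymbol\Gamma\|\le\sqrt Q+1$, $\mathbf S^2=\mathbf I$ and $\operatorname{tr}\mathbf S=1$. Also
$$\mathbf S\boldsymbol\Gamma=Q^{-1/2}\mathcal J_s\mathbf C_3+\mathbf S,$$
where $(\mathbf C_3)_e=T_e\Gamma_e$ and $\|\mathbf S\|_{\max}\le2Q^{-1/2}$. All four properties hold for a suitable large $s$. ∎

The second lemma supplies polynomials that are characters on the real cube and are sparse on a rotated cube. For $z\in\mathbb C^M$, write $e^{\mathrm i\varphi}z=(e^{\mathrm i\varphi_l}z_l)_{l\le M}$.

**Lemma 3.** *Let $q,D\ge2$ be powers of two, and let $V=\mathbb F_2^{\log_2q}$. There exist an integer $M$, angles $\varphi_1,\dots,\varphi_M$, and multilinear polynomials $(f_b)_{b\in V}$ in $M$ variables, with $f_0=1$, such that every $s\in\{\pm1\}^M$ satisfies*
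$$f_b(s)=(-1)^{b\cdot P(s)}\quad(b\in V),\qquad f_b(e^{\mathrm i\varphi}s)=g(s)(-1)^{b\cdot P'(s)}\quad(b\ne0).$$
*Here $P$ and $P'$ take values in $V$, and $g$ takes values in $\{0,D\}$. For uniform $s$, the value $P(s)$ is uniform, and $\mathbb E\big[g(s)\,\mathbb I[P'(s)=y]\big]=1/(Dq)$ for every $y\in V$.*

*Proof.* Let $h=\log_2q$. For $u\ge h$, define $\Phi_u:\mathbb F_2^{2u}\to V$ by multiplying two elements of $\mathbb F_{2^u}$ and applying a linear surjection onto $V$. For $b\ne0$, the function $b\cdot\Phi_u$ is a nondegenerate bilinear form. Hence all Walsh coefficients of $(-1)^{b\cdot\Phi_u}$ equal $\pm2^{-u}$. These are the usual vectorial bent functions [31].

Take $2^u=qD$. On $W=V\times\mathbb F_2^{2h}\times\mathbb F_2^{2u-2h}$, with coordinates $(y,x,x')$, define
$$P=y+\Phi_u(x,x'),\qquad P'=y+\Phi_h(x),\qquad g=D\,\mathbb I[x'=0].$$
For uniform points of $W$, these functions have the stated distributions.

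For $b\ne0$, both $(-1)^{b\cdot P}$ and $g\,(-1)^{b\cdot P'}$ have Walsh coefficients $\pm2^{-u}$ at the frequencies with first component $b$. Their other coefficients vanish. These frequency sets are disjoint for different $b$. So there is one function $\vartheta:W\to\{0,\pi\}$, with $\vartheta(0)=0$, such that multiplication by $e^{\mathrm i\vartheta}$ turns the coefficients of the first function into those of the second, for every $b\ne0$.

Index the variables by the nonzero $l\in W$, and set $\varphi_l=-2\widehat\vartheta(l)$. The Walsh expansion of $\vartheta$, together with $\vartheta(0)=0$, gives
$$\vartheta(a)=\sum_{l:\,a\cdot l=1}\varphi_l .$$
Define $z^{(a)}=\prod_{l:\,a\cdot l=1}z_l$ and $\omega(s)=\sum_{l:\,s_l=-1}l$. Then $\omega(s)$ is uniform on $W$, and
$$s^{(a)}=(-1)^{a\cdot\omega(s)},\qquad (e^{\mathrm i\varphi}s)^{(a)}=e^{\mathrm i\vartheta(a)}(-1)^{a\cdot\omega(s)}.$$
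Let $f_b(z)=\sum_a\widehat{(-1)^{b\cdot P}}(a)\,z^{(a)}$, and compose $P$, $P'$ and $g$ with $\omega$. ∎

We now prove the theorem, taking $B$ large in terms of $c$.

**Parameters.** Let $\theta=c/10$. Choose a power of two $D$ with $D^\theta\ge16$, and put $q=D^{\lceil2/\theta^2\rceil}$. Let $J$ be the least integer with $D^{(1-2\theta)J}\ge B^\theta/\eta$. Then
$$B^\theta\le D^J\le B^{6\theta}/\eta\le B^2,\qquad 16^J\le B^{2\theta}.\tag{10}$$
Let $K'$ be the least power of two that is at least $4^{J+1}K$. By (10), $2^JK'\le B^2\le q^{\theta J}$.

At most $2^Jq^{(1-\theta)J}$ words of $V^J$ have fewer than $(1-\theta)J$ nonzero coordinates. The greedy Gilbert–Varshamov construction therefore gives an $\mathbb F_2$-subspace $\mathcal B\subset V^J$ of size $K'$ in which every nonzero word has at least $(1-\theta)J$ nonzero coordinates. With the polynomials of Lemma 3, define
$$f(z^1,\dots,z^J)=\sum_{b\in\mathcal B}\prod_{j=1}^Jf_{b_j}(z^j).$$

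Apply Lemma 2 to each angle $\varphi_l$, obtaining $\boldsymbol\Gamma_l,\mathbf S_l,\mathbf T_l$. Choose $\xi$ so small that $(1+\xi)^M\le2$ and
$$|f_b(z)-f_b(z')|\le\frac1{Dq}\qquad\text{whenever }\|z'\|_\infty\le1,\ \|z-z'\|_\infty\le\xi.\tag{11}$$
The value of $\xi$ and the sizes of these matrices depend only on $c$.

Let $\boldsymbol\Gamma=(\boldsymbol\Gamma_1\otimes\dots\otimes\boldsymbol\Gamma_M)^{\otimes J}$. Its order is $N\le B^{C_c}$, and $\|\boldsymbol\Gamma\|^2\le2^JN$. Let $\mathbf S_{j,l}$ act as $\mathbf S_l$ on tensor factor $(j,l)$, and put
$$\mathbf F=f\big((\mathbf S_{j,l})_{j,l}\big)\,\boldsymbol\Gamma .$$

**Rank.** On the real cube, $f$ is nonzero exactly when $(P(s^j))_j\in\mathcal B^\perp$. This happens on a fraction $1/K'$ of the cube. The involutions $\mathbf S_{j,l}$ commute, and each joint eigenspace has dimension at most $((1+\xi)/2)^{MJ}N$. Hence
$$\operatorname{rank}\mathbf F\le2^JN/K'.\tag{12}$$

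**Entries.** A uniform position $e$ of $\boldsymbol\Gamma$ consists of independent uniform positions $e_{j,l}$ in the factors. Since $f$ is multilinear,
$$F_e=\Gamma_e\,f(z),\qquad z^j_l=\frac{(\mathbf S_l\boldsymbol\Gamma_l)_{e_{j,l}}}{(\boldsymbol\Gamma_l)_{e_{j,l}}}.$$

Fix $j$ and let $t_l=(\mathbf T_l)_{e_{j,l}}$. Replace the zero coordinates of $t$ by independent uniform signs. The resulting vector $s$ is uniform on the cube and satisfies $\mathbb E[s\mid t]=t$. By multilinearity and (11), for $b\ne0$,
$$f_b(z^j)=\mathbb E\big[g(s)(-1)^{b\cdot P'(s)}\mid t\big]+\epsilon_b,\qquad|\epsilon_b|\le\frac1{Dq}.$$
Set $\epsilon_0=0$ and expand $b\mapsto\epsilon_b$ in characters of $V$. Each coefficient has modulus at most $1/(Dq)$. Thus, for $b\ne0$,
$$f_b(z^j)=\sum_{y\in V}\mu_j(y)(-1)^{b\cdot y},\qquad\sum_y|\mu_j(y)|\le2D,\qquad\mathbb E|\mu_j(y)|\le\frac2{Dq}.$$
The random functions $\mu_1,\dots,\mu_J$ are independent. The first bound gives
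$$|f(z)|\le K'(2D)^J.\tag{13}$$

Now group the nonzero codewords by their support $I\subset[J]$:
$$f(z)-1=\sum_{|I|\ge(1-\theta)J}\ \sum_{y\in V^I}h_I(y)\prod_{j\in I}\mu_j(y_j),\qquad h_I(y)=\sum_{b\in\mathcal B,\ \operatorname{supp}b=I}(-1)^{b\cdot y}.$$
By inclusion–exclusion, $h_I$ is a signed sum of $2^{|I|}$ character sums over subspaces of $\mathcal B$. Each of those is nonnegative and has mean one over $y$. Therefore $\sum_y|h_I(y)|\le(2q)^{|I|}$, and
$$\mathbb E|f(z)-1|\le\sum_{|I|\ge(1-\theta)J}(4/D)^{|I|}\le5^JD^{-(1-\theta)J}.\tag{14}$$

**Real matrices.** Put $\boldsymbol\Sigma=\operatorname{Re}((1-\mathrm i)\boldsymbol\Gamma)$ and $\mathbf Y=\operatorname{Re}((1-\mathrm i)\mathbf F)$. The entries of $\boldsymbol\Gamma$ are fourth roots of unity, so $\boldsymbol\Sigma$ is a sign matrix. We have $\lambda(\boldsymbol\Sigma)^2\le2^{J+1}/N$ and $\operatorname{rank}\mathbf Y\le2\operatorname{rank}\mathbf F$. By (10) and (12)–(14),
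$$\operatorname{rank}(\mathbf Y)\,\lambda(\boldsymbol\Sigma)^2\le4^{J+1}/K'\le1/K,$$
$$\|\boldsymbol\Sigma-\mathbf Y\|_1\le\sqrt2\cdot5^JD^{-(1-\theta)J}\le D^{-(1-2\theta)J}\le\eta,$$
$$\|\mathbf Y\|_{\max}\le\sqrt2\,K'(2D)^J\le12B^{8\theta}K/\eta\le B^cK/\eta .$$
This proves (3). ∎

## Appendix E: Proof of Theorem 3

**The block model.** Set
$$B=\frac1\beta,\qquad K=\Big(\frac\beta{\rho^2}\Big)^{1/3},\qquad\eta=\frac1{16}\Big(\frac{\beta^2}\rho\Big)^{1/3}.$$
For small $\beta$, we have $1\le K\le B$ and $1/B\le\eta\le1/16$. Take $\boldsymbol\Sigma$ and $\mathbf Y$ from Theorem 2 with exponent $c/2$. With $C'_c=C_{c/2}$, we have $1\le\operatorname{rank}\mathbf Y\le r$.

Tensor both matrices with the largest Sylvester–Hadamard matrix that keeps the rank of $\mathbf Y$ at most $r$. This preserves the two entrywise bounds in (3), and it gives $r\lambda(\boldsymbol\Sigma)^2\le2/K$.

Put $a=\beta^{c/2}\eta/K$, so that $a\|\mathbf Y\|_{\max}\le1$. Direct substitution gives
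$$a=\frac{\beta^{c/2}(\beta\rho)^{1/3}}{16},\qquad a\eta\le\frac\beta{256},\qquad\frac a{K\rho}=\frac{\beta^{c/2}}{16}.\tag{15}$$
Use the block model $(\boldsymbol\Sigma,\eta,d)$ with $d=3ar/\rho$. By (15), $d\lambda(\boldsymbol\Sigma)^2\le6a/(K\rho)\le\beta^{c/2}$.

**The test.** We predict held-out labels, as is usual in lower bounds for improper learning [32]. Draw $2m$ independent dithers, and turn each dither $\tau$ into a sample as follows.

- If $|\tau|<a$, use the position and sign of the next unused block-model observation.
- Otherwise, use a fresh uniform position and the bit $-\operatorname{sgn}\tau$.

The number of observations needed is $(2/3+o(1))dn$ in probability, so the supply suffices with probability $1-o(1)$.

Run the decoder on the first $m$ samples. Among the remaining samples with $|\tau|<a$, compute the fraction whose bit differs from $\operatorname{sgn}\widehat X_e$. Declare "planted" if this fraction is below $3/8$.

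**Under the null law,** the held-out signs are independent of $\widehat{\mathbf X}$ and of their positions. The fraction therefore tends to $1/2$ in probability.

**Under the planted law,** define $X_{ij}=a\,u_iv_jY_{x_iy_j}$. Then $\mathbf X\in\mathcal K^r$. By the law of large numbers for the labels,
$$\|\mathbf X-a\boldsymbol\Sigma^*\|_1\le a\eta+o(1)$$
with probability $1-o(1)$.

Condition on the hidden variables. The simulated positions and dithers have the required law. Each simulated bit is the clean bit of $a\boldsymbol\Sigma^*$, flipped with probability $\eta$ when $|\tau|<a$. It therefore differs from the clean bit of $\mathbf X$ independently, with probability at most
$$\tfrac12\|\mathbf X-a\boldsymbol\Sigma^*\|_1+a\eta\le\beta/2$$
for large $n$. With probability $1-o(1)$, the first $m$ bits thus coincide with those of the causal adversary that follows this rule until its budget is spent.

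By (4) and (15), for small $\beta$ the decoder has error at most $a/8$ with probability $1-o(1)$. On that event,
$$\|\widehat{\mathbf X}-a\boldsymbol\Sigma^*\|_1\le3a/16+o(1).$$
Every entry with the wrong sign has error at least $a$. So $\operatorname{sgn}\widehat{\mathbf X}$ differs from $\boldsymbol\Sigma^*$ on at most a fraction $3/16+o(1)$ of the positions. After adding the noise rate $\eta\le1/16$, the held-out fraction is at most $1/4+o(1)$ with probability $1-o(1)$.

Both error probabilities of the test tend to zero. ∎

## References

[1] A. Eamaz, F. Yeganegi, and M. Soltanalian, "From quasi-isometric embeddings to finite-volume property: A theoretical framework for quantized matrix completion," arXiv:2311.05052.

[2] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Inf. Inference*, vol. 3, 2014.

[3] T. T. Cai and W.-X. Zhou, "A max-norm constrained minimization approach to 1-bit matrix completion," *J. Mach. Learn. Res.*, vol. 14, 2013.

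[4] J. Chen, C.-L. Wang, M. K. Ng, and D. Wang, "High dimensional statistical estimation under uniformly dithered one-bit quantization," arXiv:2202.13157.

[5] J. Chen, M. K. Ng, and D. Wang, "Quantizing heavy-tailed data in statistical estimation: (Near) minimax rates, covariate quantization, and uniform recovery," arXiv:2212.14562.

[6] A. Eamaz, F. Yeganegi, and M. Soltanalian, "Matrix completion from one-bit dither samples," arXiv:2310.03224.

[7] P. Awasthi, M.-F. Balcan, and P. M. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, vol. 63, 2017.

[8] N. Matsumoto and A. Mazumdar, "Robust 1-bit compressed sensing with iterative hard thresholding," in *Proc. SODA*, 2024.

[9] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[10] S. Dirksen and S. Mendelson, "Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing," *J. Eur. Math. Soc.*, vol. 23, 2021.

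[11] S. Oymak and B. Recht, "Near-optimal bounds for binary embeddings of arbitrary sets," arXiv:1512.04433.

[12] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750.

[13] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz, "Computational limits for matrix completion," in *Proc. COLT*, 2014.

[14] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Phys. Rev. E*, vol. 84, 2011.

[15] S. Heimlicher, M. Lelarge, and L. Massoulié, "Community detection in the labelled stochastic block model," arXiv:1209.2910.

[16] S. B. Hopkins and D. Steurer, "Efficient Bayesian estimation from few samples: Community detection and related problems," in *Proc. FOCS*, 2017.

[17] D. Kunisky, A. S. Wein, and A. S. Bandeira, "Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio," arXiv:1907.11636.

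[18] D. Kunisky, "Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models," preprint, 2024.

[19] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," in *Proc. STOC*, 2017.

[20] Z. Dvir and A. Liu, "Fourier and circulant matrices are not rigid," *Theory Comput.*, vol. 16, 2020.

[21] Yu. V. Malykhin, "Widths and rigidity," *Sb. Math.*, vol. 215, 2024.

[22] S. V. Lokam, "Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity," *J. Comput. Syst. Sci.*, vol. 63, 2001.

[23] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *Proc. NIPS*, 2004.

[24] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[25] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Ann. Statist.*, vol. 39, 2011.

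[26] D. Adil, R. Kyng, R. Peng, and S. Sachdeva, "Iterative refinement for $\ell_p$-norm regression," in *Proc. SODA*, 2019.

[27] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[28] U. Feige and E. Ofek, "Spectral techniques applied to sparse random graphs," *Random Struct. Algorithms*, vol. 27, 2005.

[29] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[30] K. Ireland and M. Rosen, *A Classical Introduction to Modern Number Theory*, 2nd ed. Springer, 1990.

[31] K. Nyberg, "Perfect nonlinear S-boxes," in *Proc. EUROCRYPT*, 1991.

[32] A. Daniely, N. Linial, and S. Shalev-Shwartz, "From average case complexity to improper learning complexity," in *Proc. STOC*, 2014.
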